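\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\bP}{\mathbf P}
\newcommand{\bK}{\mathbf K}
\newcommand{\bS}{\mathbf S}
\newcommand{\bH}{\mathbf H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bL}{\mathbf L}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Input delays for the Schr\"odinger equation]
{Counting the input delays that one linear controller can tolerate
for the anti-stable Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

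\keywords{regulator problem, Schr\"odinger equation, unknown delay,
simultaneous stabilization, Glasner sets, hyperbolic metric}

\begin{document}

\begin{abstract}
Zhou and Weiss solved the regulator problem for a one-dimensional
Schr\"odinger equation with Neumann control and collocated
measurement. We ask how far any solution can be made robust to an
unknown constant input delay, when the high modes of the plant grow at
a rate $\gamma>0$. It is known that some arbitrarily small delays are
destabilizing. We prove that every well-posed linear time-invariant
controller achieves input-output stability for only finitely many
delays. For each $\tau>0$, the number of these delays in
$[\tau,\infty)$ has a bound that does not depend on the controller.
The best bound is exactly two for large $\tau$, and it tends to
infinity as $\tau\to0$. We also consider time-varying controllers that
are complex-linear and have finite gain on bounded time intervals. For
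each of them and almost every delay, the map from the initial state to
the state at time $t$ has norm at least $e^{\gamma t}$ for all $t$.
\end{abstract}

\maketitle

\section{Introduction and problem formulation}

In the {\em regulator problem} one looks for a controller that
stabilizes a plant and makes an output follow a reference in spite of
disturbances, where both kinds of signals come from a known exosystem.
We refer to \cite{FrWo} for the finite-dimensional theory and to
\cite{NGW,ReWe} for plants with unbounded control and observation.
Zhou and Weiss \cite{ZhWe} solved this problem, using backstepping and
an observer, for a Schr\"odinger equation with infinitely many
unstable modes. In their model the control reaches the plant at once.
Here we ask for how many values of an input delay one and the same
controller can work.

That small delays can destabilize boundary feedback was shown in
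\cite{DLP,Datko}. The general results are due to Logemann, Rebarber and
Weiss \cite{LRW}, see also \cite{LoRe}: if the loop gain is large at
high frequencies, then there is a sequence of destabilizing delays
tending to zero. These theorems do not decide what happens for the
remaining delays, and some delays can be harmless. For particular
feedbacks applied to the wave equation, special stabilizing delays are
found in \cite{WGK}, and a known delay can be compensated for the
Schr\"odinger equation \cite{GuYa}. For unstable finite-dimensional
plants, time-invariant controllers have a positive but limited delay
margin \cite{MiMi}, while periodic linear controllers can cover any
bounded interval of delays \cite{MiDa}.

We study the plant from \cite{ZhWe} with a constant delay $\tau\geq0$
in the input:
\begin{equation}\label{plant}
\left\{\begin{array}{l}
z_t(x,t)=-iz_{xx}(x,t)+h(x)z(x,t)+g(x)d_1(t),\quad 0<x<1,\\[1mm]
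z_x(0,t)=-iqz(0,t)+d_2(t),\qquad z_x(1,t)=u(t-\tau),\\[1mm]
z(\cdot,0)=z_0,\qquad y(t)=C_e[z(\cdot,t)],\qquad y_m(t)=z(1,t).
\end{array}\right.
\end{equation}
The state space is $\HH=L^2[0,1]$, $q>0$, $h,g\in C[0,1]$, and $u(t)=0$
for $t<0$. The signal $y_m$ is measured, $y$ should track a reference
$r$, and $d_1,d_2$ are disturbances. Put
$$a=2q+\int_0^1h(x)\dd x,\qquad \gamma=\Re a .$$
{\bf We assume throughout that $\gamma>0$.} This holds in the cases
called anti-stable in \cite[Remark 3.2]{ZhWe}, where $h$ is
non-negative or small. The number $\gamma$ is the limit of the growth
rates of the high modes.

A regulator must in particular stabilize the plant when
$d_1=d_2=r=0$. Our negative results concern this requirement alone, so
they hold for every $C_e$ and every exosystem. We say that a controller
{\em tolerates} $\tau$ if the loop with this delay is input-output
stable, see Definition \ref{tol}. By a {\em time-invariant controller}
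we mean a well-posed linear time-invariant system driven by $y_m$. It
may be infinite-dimensional, and it may treat the real and imaginary
parts of $y_m$ separately. For $\tau>0$, let $\nu(\tau)$ be the
supremum, over all such controllers, of the number of tolerated delays
in $[\tau,\infty)$.

{\bf Our objective} is to prove the following statements.
\begin{enumerate}
\item[(i)] Every time-invariant controller tolerates only finitely many
delays (Theorem \ref{finite}).
\item[(ii)] $\nu(\tau)<\infty$ for every $\tau>0$, $\nu(\tau)=2$ for all
large $\tau$, and $\nu(\tau)\to\infty$ as $\tau\to0$ (Theorem
\ref{upper} and Corollary \ref{summary}).
\item[(iii)] For a complex-linear time-varying controller with finite
gain on bounded intervals, and for almost every delay, the closed loop
grows at least like $e^{\gamma t}$ in operator norm. This remains true
if the whole state is measured (Theorem \ref{tv}).
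\end{enumerate}
Thus the sequence of destabilizing delays from \cite{LRW} is replaced
by all delays with finitely many exceptions. We do not know of an
earlier result of this type that holds for all controllers.

The search for closed-loop poles at high frequencies follows
\cite{LRW}. We combine it with a theorem on dilations of subsets of the
circle \cite{AlPe,BePe,Glas}. The reading of robust and simultaneous
stabilization as a problem about omitted values of analytic functions
is due to Tannenbaum \cite{Tann}, see also Blondel \cite{Blon}. In our
case the omitted values move with the complex variable, and Lemma
\ref{lift} deals with this.

Sect.~2 collects definitions and known tools, and Sect.~3 describes the
transfer function of \eqref{plant} at high frequencies. In Sect.~4 we
prove (i). The bounds in (ii) are proved in Sect.~5, and the
controllers that show their sharpness are constructed in Sect.~6.
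Sect.~7 contains the proof of (iii).

\section{Some background on feedback loops and dilations}

We write $\C_\alpha=\{s\in\C\mid\Re s>\alpha\}$, and $H^\infty$ stands
for the bounded analytic functions on $\C_0$, scalar or matrix-valued.
Set $f^\sharp(s)=\overline{f(\bar s)}$, so that the Laplace transform
of $\bar y$ is $\hat y^\sharp$. Without delay, \eqref{plant} is
well-posed, and its transfer function $P$ from $u$ to $y_m$ is
{\em strictly proper}: $P(s)\to0$ uniformly as $\Re s\to\infty$
\cite[Proposition 3.5]{ZhWe}.

A time-invariant controller acts by
$\hat u=K_1\hat y_m+K_2\hat y_m^\sharp$, where $K_1,K_2$ are bounded
and analytic on some right half-plane. It is complex-linear if $K_2=0$.
On that half-plane, made smaller if necessary, we define
$$\bP=\begin{bmatrix}P&0\\0&P^\sharp\end{bmatrix},\qquad
\bK=\begin{bmatrix}K_1&K_2\\K_2^\sharp&K_1^\sharp\end{bmatrix},\qquad
\bS_\tau=(I-e^{-s\tau}\bP\bK)^{-1}.$$

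\begin{definition}\label{tol}
The controller {\em tolerates} the delay $\tau\geq0$ if $\bS_\tau$,
$\bS_\tau\bP$ and $\bK\bS_\tau$ extend to functions in $H^\infty$.
\end{definition}

These are the closed-loop transfer functions from signals added to the
measurement and to the plant input. They lie in $H^\infty$ whenever the
closed loop is well-posed and exponentially stable. Controllers with
internal loop, such as the one in \cite{ZhWe}, are covered. Indeed, if
the closed-loop transfer function $\bQ$ from measurement noise to $u$
is in $H^\infty$, then $\bK=\bQ(I+e^{-s\tau}\bP\bQ)^{-1}$ is bounded on
a right half-plane, by strict properness.

Next we recall the classical estimates of Weyl and Gauss. For
$\theta\in\R$, the mean
$\mathfrak m(\theta)=\lim_{L\to\infty}L^{-1}\sum_{n=1}^L
e^{2\pi in^2\theta}$ exists, and
\begin{equation}\label{gauss}
\mathfrak m(\theta)=0\ \text{ if }\theta\notin\mathbb Q,\qquad
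|\mathfrak m(\theta)|\leq\sqrt{2/Q}\ \text{ if $\theta$ has reduced
denominator $Q$}.
\end{equation}
The following lemma is a form of the results of Berend and Peres
\cite{BePe} and Alon and Peres \cite{AlPe}. We reproduce the averaging
argument because we need infinitely many values of $n$.

\begin{lemma}\label{dense}
For every $\varepsilon>0$ there is an integer $J(\varepsilon)$ with the
following property. If $E$ consists of at least $J(\varepsilon)$ points
in an interval of length $1/2$, then for infinitely many
$n\in\mathbb N$ the set $\{e^{-i\pi^2n^2\tau}\mid\tau\in E\}$ meets
every arc of length $\varepsilon$ of the unit circle.
\end{lemma}

\begin{proof}
Take $J$ points $\tau_j\in E$. The numbers $x_j=-\pi\tau_j/2$ are
distinct modulo $1$. Fix a real trigonometric polynomial with mean $1$
that is negative outside an arc of length $\varepsilon$, and let $D$ be
its degree. Suppose that the points $e^{2\pi in^2x_j}$ miss an arc of
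length $\varepsilon$. Then the sum of a rotation of this polynomial
over these points is negative, so that
$$J^2\leq C\sum_{m=1}^D\Big|\sum_{j=1}^Je^{2\pi imn^2x_j}\Big|^2,$$
where $C$ and $D$ depend only on $\varepsilon$. If this happens for all
large $n$, then averaging over $n$ gives
$J^2\leq C\sum_m\sum_{j,l}|\mathfrak m(m(x_j-x_l))|$. Given $j$, $m$
and $Q$, there are at most $mQ^2$ indices $l$ for which $m(x_j-x_l)$ is
rational with denominator at most $Q$. By \eqref{gauss},
$$J^2\leq CD\big(JDQ^2+J^2\sqrt{2/Q}\big).$$
This is false if we take first $Q$ and then $J$ large enough.
\end{proof}

We use two theorems about scalar functions $F,G\in H^\infty$ with
$\inf(|F|+|G|)>0$. By Carleson's corona theorem \cite{Carl}, $FX+GY=1$
for some $X,Y\in H^\infty$. By Treil's theorem \cite{Treil}, there is
$Z\in H^\infty$ such that $F+ZG$ is invertible in $H^\infty$.

Finally, the Riemann sphere $\widehat\C$ with three points removed is
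covered by the unit disc, so it carries a complete hyperbolic metric.
We denote the corresponding distance by $\rho$, normalized so that
$\tanh(\rho(0,w)/2)=|w|$ in the disc. On $\C\setminus\{0,1\}$ this
metric dominates a positive multiple of the spherical metric, because
the ratio of the two tends to infinity at the punctures.

\section{Properties of the plant}

For $s\in\C$, let $\varphi(\cdot,s)$ be the solution of
$$-i\varphi''+h\varphi=s\varphi,\qquad \varphi(0)=1,\qquad
\varphi'(0)=-iq,$$
and put $N(s)=\varphi(1,s)$ and $M(s)=\varphi'(1,s)$. These entire
functions have no common zero, by uniqueness for the differential
equation. We have $P=N/M$, and the zeros of $M$ are the eigenvalues of
the plant.

We write $s=ik^2$ and $\kappa=|\Im k|$. Let $n(s)\geq0$ be an integer
that minimizes $|s-i\pi^2n^2|$, and set
$$\sigma(s)=s-i\pi^2n(s)^2,\qquad d(s)=|\sigma(s)| .$$

\begin{lemma}\label{asym}
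{\rm(a)} As $|s|\to\infty$, uniformly in $x\in[0,1]$,
$$\varphi(x,s)=\cos kx+O(e^{\kappa x}/|k|),\qquad
M(s)=-k\sin k-\tfrac{ia}2\cos k+o(e^\kappa).$$

{\rm(b)} As $n\to\infty$, locally uniformly in $\sigma\in\C$,
$$(-1)^nN(i\pi^2n^2+\sigma)\to1,\qquad
(-1)^nM(i\pi^2n^2+\sigma)\to\tfrac i2(\sigma-a).$$
In particular, for large $n$, $P$ has a pole
$\mu_n=i\pi^2n^2+a+o(1)$.

{\rm(c)} There is $c>0$ such that $|M(s)|\geq c\,d(s)^{1/2}e^\kappa$
when $d(s)$ is large. Hence $P(s)=O(d(s)^{-1/2})$ as $d(s)\to\infty$.
\end{lemma}

\begin{proof}
The function $\varphi$ satisfies
$$\varphi(x)=\cos kx-iq\frac{\sin kx}k
-i\int_0^x\frac{\sin k(x-\xi)}k\,h(\xi)\varphi(\xi)\dd\xi .$$
Gronwall's inequality gives $|\varphi(x)|\leq Ce^{\kappa x}$ for
$|k|\geq1$, and the first formula in (a) follows. Differentiating, we
get
$$M=-k\sin k-iq\cos k-\frac i2\int_0^1h(\xi)
\big[\cos k+\cos k(1-2\xi)\big]\dd\xi+O(e^\kappa/|k|).$$
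The integral of $h(\xi)\cos k(1-2\xi)$ is $o(e^\kappa)$, as one sees by
approximating $h$ with $C^1$ functions and integrating by parts. This
proves (a).

For (b), insert $k=n\pi-i\sigma/(2n\pi)+O(n^{-3})$ into (a). The poles
$\mu_n$ are then provided by Hurwitz's theorem.

For (c), take $\Re k\geq0$ and let $m$ be an integer nearest to
$\Re k/\pi$. Then $|\sin k|\geq c'e^\kappa\min\{1,|k-m\pi|\}$ for an
absolute constant $c'>0$. Moreover,
$d(s)\leq|k^2-m^2\pi^2|\leq3|k||k-m\pi|$ and $d(s)\leq|k|^2$. Thus
$|k\sin k|\geq c'e^\kappa\min\{d(s)^{1/2},d(s)/3\}$, and (c) follows
from (a).
\end{proof}

This proof is valid for any $q$ and $h$. For $b>0$, let $M_b$ be the
function $M$ that corresponds to $q=0$ and $h=-b$. Its zeros are the
points $i\pi^2n^2-b$, $n\geq0$, and it satisfies Lemma \ref{asym} with
$-b$ in place of $a$.

\begin{lemma}\label{coprime}
Fix $b>0$ and put $M_0=M/M_b$, $N_0=N/M_b$ and $c_b=i(a+b)/2$. Then
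$M_0,N_0\in H^\infty$ and $P=N_0/M_0$. As $|s|\to\infty$ in $\C_0$,
\begin{equation}\label{fact}
c_bN_0(s)=\frac{a+b}{\sigma(s)+b}+o(1),\qquad
M_0(s)+c_bN_0(s)=1+o(1).
\end{equation}
Moreover, $N_0\to0$ and $M_0\to1$ uniformly as $\Re s\to\infty$, and
$\inf_{\C_0}(|M_0|+|e^{-s\tau}N_0|)>0$ for every $\tau\geq0$.
\end{lemma}

\begin{proof}
Consider a sequence in $\C_0$ that tends to infinity. After passing to
a subsequence, either $\sigma(s)\to\sigma$ with $\Re\sigma\geq0$, or
$d(s)\to\infty$. In the first case, Lemma \ref{asym}(b) gives
$N_0\to-2i/(\sigma+b)$ and $M_0\to(\sigma-a)/(\sigma+b)$. In the second
case, (a) and (c) give $N_0\to0$ and $M_0\to1$. This proves
\eqref{fact} and the limits as $\Re s\to\infty$.

The functions $M_0,N_0$ are continuous on $\overline{\C_0}$ and have no
common zero there. By \eqref{fact}, they are bounded and $|M_0|+|N_0|$
is bounded below. This gives the last assertion on every strip
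$0<\Re s\leq\alpha$. For large $\Re s$ it follows from $M_0\to1$.
\end{proof}

\section{Finitely many delays}

In this section we fix a time-invariant controller that tolerates a
delay $\tau_0$. Put $\bL=\bP\bK$, $\bS=\bS_{\tau_0}$, $\bQ=\bK\bS$ and
$\bH=\bP\bQ$. Then
\begin{equation}\label{SH}
\bS=I+e^{-s\tau_0}\bH .
\end{equation}
By \eqref{SH}, $\bH$ is analytic on $\C_0$ and bounded on vertical
strips. It is bounded for large $\Re s$ because $\bP$ and $\bQ$ are. So
$\bH\in H^\infty$. Since $\bS\bP\in H^\infty$, we also know that
\begin{equation}\label{interp}
\text{the first column of $\bS(\mu_n)$ vanishes for all large $n$.}
\end{equation}

For $\tau\geq0$ put $\delta_\tau(s)=e^{-s\tau}-e^{-s\tau_0}$ and
$\chi_\tau=\det(I-\delta_\tau\bH)$. For large $\Re s$ we have
$I-\delta_\tau\bH=\bS_\tau^{-1}\bS$. Therefore $\bS_\tau$ extends
meromorphically to $\C_0$, and
$$(I-\delta_\tau\bH)^{-1}=I+\delta_\tau\bL\bS_\tau
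=I+\delta_\tau e^{s\tau}(\bS_\tau-I).$$
It follows that {\em every zero of $\chi_\tau$ in $\C_0$ is a pole of
$\bS_\tau$}.

The next lemma shows that near the high resonances the loop behaves
like a scalar loop with an unstable pole at $a$.

\begin{lemma}\label{limit}
Every sequence of integers tending to $+\infty$ has a subsequence
$(n_j)$ for which there is a meromorphic function $\ell$ on $\C_0$ with
the following properties.

{\rm(a)} $\ell$ has a pole at $a$, and $\ell(\sigma)\to0$ uniformly as
$\Re\sigma\to\infty$.

{\rm(b)} Suppose that $\tau_j\geq0$, $\tau_j\to\tau_*$,
$e^{-i\pi^2n_j^2\tau_j}\to\zeta$, and
$\zeta e^{-\sigma_0\tau_*}\ell(\sigma_0)=1$ for some $\sigma_0\in\C_0$.
Then for all large $j$, $\bS_{\tau_j}$ has a pole $s_j$, with
$s_j-i\pi^2n_j^2\to\sigma_0$.
\end{lemma}

\begin{proof}
Choose the subsequence so that $e^{-i\pi^2n_j^2\tau_0}$ converges to
some $\zeta_0$, and $\bH(i\pi^2n_j^2+\sigma)$ converges locally
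uniformly on $\C_0$. Let $f$ be the upper left entry of the limit.

The second row of $\bH$ is $P^\sharp$ times the second row of $\bQ$. By
Lemma \ref{asym}(c), $P^\sharp(i\pi^2n_j^2+\sigma)\to0$. So the second
row of the limit is zero. By Lemma \ref{asym}(b),
$|f(\sigma)|\leq2\|\bQ\|_\infty/|\sigma-a|$.

Put $f_0=1+\zeta_0e^{-\sigma\tau_0}f$. Then $f$ and $f_0$ have no
common zero, and $f_0(a)=0$ by \eqref{SH} and \eqref{interp}. Hence
$\ell=f/f_0$ satisfies (a).

In the situation of (b) we have, locally uniformly on $\C_0$,
$$\chi_{\tau_j}(i\pi^2n_j^2+\sigma)\to
f_0(\sigma)-\zeta e^{-\sigma\tau_*}f(\sigma).$$
The limit vanishes at $\sigma_0$ and tends to $1$ as
$\Re\sigma\to\infty$. Now (b) follows from Hurwitz's theorem.
\end{proof}

\begin{theorem}\label{finite}
Every time-invariant controller tolerates at most finitely many delays.
More precisely, suppose that it tolerates at least one. Then:

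{\rm(a)} in any bounded subset of $[0,\infty)$, there are only finitely
many $\tau$ for which $\bS_\tau$ has no pole with real part greater
than $\gamma$;

{\rm(b)} for all large $\tau$, $\bS_\tau$ has a pole in $\C_0$.
\end{theorem}

\begin{proof}
Suppose that the set $E$ of those $\tau$ for which $\bS_\tau$ has no
pole in $\C_\gamma$ has an accumulation point $\tau_*$. By Lemma
\ref{dense}, we can choose integers $n_j\geq j$ such that
$$\{e^{-i\pi^2n_j^2\tau}\mid\tau\in E,\ |\tau-\tau_*|<1/j\}$$
meets every arc of length $1/j$. Pass to a subsequence and take $\ell$
as in Lemma \ref{limit}.

On the ray $a+[0,\infty)$, the function
$|e^{-\sigma\tau_*}\ell(\sigma)|$ is continuous with values in
$[0,\infty]$. It starts at $\infty$ and tends to $0$. So there are
$\sigma_0\in\C_\gamma$ and $|\zeta|=1$ with
$\zeta e^{-\sigma_0\tau_*}\ell(\sigma_0)=1$. By the choice of $n_j$,
there are $\tau_j\in E$ with $\tau_j\to\tau_*$ and
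$e^{-i\pi^2n_j^2\tau_j}\to\zeta$. Lemma \ref{limit}(b) now gives a pole
of $\bS_{\tau_j}$ in $\C_\gamma$ for large $j$. This contradiction
proves (a).

As $\tau\to\infty$, $\chi_\tau\to\det\bS$ locally uniformly on $\C_0$,
by \eqref{SH}. The limit is not identically zero, and it has a zero in
$\C_0$ by \eqref{interp}. Hurwitz's theorem gives (b).
\end{proof}

In particular, the regulator of \cite{ZhWe}, for any choice of its
gains, is unstable for all delays in some interval $(0,\varepsilon)$.
Each of these delays produces a pole to the right of the line
$\Re s=\gamma$.

\section{Bounds that do not depend on the controller}

Suppose that a controller tolerates the delays in a finite set $E$.
Suppose also that, along some sequence $n\to\infty$, we have
$e^{-i\pi^2n^2\tau}\to\zeta_\tau$ for each $\tau\in E$. Then Lemma
\ref{limit} gives a function $\ell$ that satisfies part (a) of that
lemma and
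\begin{equation}\label{omit}
\ell(\sigma)\neq\overline{\zeta_\tau}\,e^{\sigma\tau}\qquad
\text{for all }\sigma\in\C_0,\ \tau\in E .
\end{equation}
The rate at which $\ell$ decays depends on the controller. The next
lemma shows that three relations of the form \eqref{omit} imply an
estimate in which the controller does not appear.

\begin{lemma}\label{lift}
Let $0<\tau_1<\tau_2<\tau_3$ and
$t_j(\sigma)=\overline{\zeta_j}e^{\sigma\tau_j}$, where $|\zeta_j|=1$.
Let $\ell$ be meromorphic on $\C_0$, with $|\ell|\leq1$ on some
$\C_\alpha$, $\alpha>0$. Assume that $\ell(\sigma)\neq t_j(\sigma)$ for
all $\sigma\in\C_0$ and $j=1,2,3$. Let $\rho_\sigma$ be the hyperbolic
distance in
$\widehat\C\setminus\{t_1(\sigma),t_2(\sigma),t_3(\sigma)\}$. Then
$$\tanh\frac{\rho_\sigma(0,\ell(\sigma))}2\leq2e^{-\tau_1\Re\sigma}
\qquad\text{for all }\sigma\in\C_0 .$$
\end{lemma}

\begin{proof}
For $\sigma\in\C_0$ the points $t_j=t_j(\sigma)$ have different moduli.
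So the M\"obius map
\begin{equation}\label{mob}
\Lambda_\sigma(w)=\frac{(w-t_1)(t_2-t_3)}{(w-t_3)(t_2-t_1)}
\end{equation}
is well defined, and it sends them to $0,1,\infty$. The functions
$\Lambda_\sigma(0)$ and $\Lambda_\sigma(\ell(\sigma))$ are analytic
maps from $\C_0$ to $\C\setminus\{0,1\}$.

Fix $\sigma_0\in\C_0$. Choose a covering of $\C\setminus\{0,1\}$ by the
unit disc, and a lift $\Theta_0$ of $\sigma\mapsto\Lambda_\sigma(0)$,
such that $\Theta_0(\sigma_0)=0$. The domain
$$\{(\sigma,\lambda)\in\C^2\mid\Re\sigma>\alpha,\
|\lambda|<e^{\tau_1\Re\sigma}\}$$
is contractible, and on it $|\lambda\ell(\sigma)|<|t_j(\sigma)|$ for
all $j$. Therefore $\Lambda_\sigma(\lambda\ell(\sigma))$ has an
analytic lift $\Theta(\sigma,\lambda)$ on this domain, with
$\Theta(\sigma,0)=\Theta_0(\sigma)$. The function $\Theta(\cdot,1)$ is
a lift of $\Lambda_\sigma(\ell(\sigma))$ on $\C_\alpha$. Since $\C_0$
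is simply connected, it extends to a lift $\Theta_1$ on $\C_0$.

Schwarz's lemma in the variable $\lambda$ gives
$|\Theta_1-\Theta_0|\leq2e^{-\tau_1\Re\sigma}$ on $\C_\alpha$. Also,
$|\Theta_1-\Theta_0|\leq2$ on all of $\C_0$. Thus
$e^{\tau_1\sigma}(\Theta_1-\Theta_0)$ belongs to $H^\infty$, and its
boundary values have modulus at most $2$. It follows that
$|\Theta_1(\sigma_0)|\leq2e^{-\tau_1\Re\sigma_0}$. The covering map
does not increase hyperbolic distances, so this proves the claim at
$\sigma_0$.
\end{proof}

\begin{theorem}\label{upper}
{\rm(a)} There is $\tau^*>0$, depending only on $\gamma$, such that no
time-invariant controller tolerates three distinct delays in
$[\tau^*,\infty)$.

{\rm(b)} $\nu(\tau)<\infty$ for every $\tau>0$.
\end{theorem}

\begin{proof}
(a) For $\delta>0$ put $w_n(\delta)=e^{-(a+i\pi^2n^2)\delta}$. We first
show that there is $\eta>0$, depending only on $\gamma$, such that for
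every $\delta>0$ the set
\begin{equation}\label{bad}
\{n\in\mathbb N\mid|1-w_n(\delta)|<\eta\}
\end{equation}
has upper density less than $1/3$. Let $\delta_0=10^{-4}$ and
$F(w)=|1+w+w^2+w^3|^2$. Choose $0<\eta\leq1-e^{-\gamma\delta_0}$ so
small that $F(w)\geq15$ when $|1-w|<\eta$.

If $\delta\geq\delta_0$, then the set \eqref{bad} is empty. If
$\delta<\delta_0$, then the numbers $m\pi\delta/2$, $m=1,2,3$, lie in
$(0,1/2000)$. By \eqref{gauss},
$|\mathfrak m(\pm m\pi\delta/2)|<1/20$. Expanding $F$, we find that the
mean of $F(w_n(\delta))$ over $n$ is at most $4+12/20<5$. So the set
\eqref{bad} has upper density less than $5/15$, as claimed.

Now suppose that $0<\tau_1<\tau_2<\tau_3$ are tolerated. There are
infinitely many $n$ outside the three sets \eqref{bad} with
$\delta=\tau_2-\tau_1$, $\tau_3-\tau_2$ and $\tau_3-\tau_1$. Along a
subsequence of these $n$, the phases $e^{-i\pi^2n^2\tau_j}$ converge to
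some $\zeta_j$, and we obtain $\ell$ as in \eqref{omit}. In the
notation of Lemma \ref{lift}, put $p_1=t_1(a)/t_2(a)$ and
$p_2=t_2(a)/t_3(a)$. These are limits of $w_n(\tau_2-\tau_1)$ and
$w_n(\tau_3-\tau_2)$. Hence $|p_1|,|p_2|<1$, and each of $|1-p_1|$,
$|1-p_2|$, $|1-p_1p_2|$ is at least $\eta$. From \eqref{mob},
$$|\Lambda_a(0)|=\frac{|p_1||1-p_2|}{|1-p_1|}\leq\frac2\eta,\qquad
|\Lambda_a(\infty)-\Lambda_a(0)|
=\frac{|1-p_2||1-p_1p_2|}{|p_2||1-p_1|}\geq\frac{\eta^2}2 .$$
So the spherical distance between $\Lambda_a(0)$ and
$\Lambda_a(\infty)$ has a positive lower bound depending only on
$\eta$, and the same is true of $\rho_a(0,\infty)$. Since
$\ell(a)=\infty$, Lemma \ref{lift} gives
$2e^{-\gamma\tau_1}\geq c(\gamma)>0$. This proves (a).

(b) Suppose that $\nu(\tau)=\infty$. By (a), there are controllers that
tolerate arbitrarily many delays in $[\tau,\tau^*]$. Hence for each
$m\geq2$, some controller tolerates a set $E_m\subset[\tau,\tau^*]$ of
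$J(1/m)$ delays with diameter at most $1/m$. By Lemma \ref{dense}, we
can choose $\ell_m$ and $(\zeta_\theta)_{\theta\in E_m}$ as in
\eqref{omit}, so that every point of the unit circle is within $1/m$ of
some $\zeta_\theta$. Passing to a subsequence, we may assume that the
sets $E_m$ converge to a point $\tau_*$.

Put $G_m(\sigma)=e^{-\sigma\tau_*}\ell_m(\sigma)$, so that
$G_m(a)=\infty$. For every $|v|=1$ we can choose $\theta_m\in E_m$ such
that the functions
$$t_{m,v}(\sigma)=\overline{\zeta_{\theta_m}}\,
e^{\sigma(\theta_m-\tau_*)}$$
converge to the constant $v$, locally uniformly. By \eqref{omit},
$G_m(\sigma)\neq t_{m,v}(\sigma)$ on $\C_0$.

Let $v$ run over the three cube roots of unity. The cross-ratio of
$G_m$ with the three functions $t_{m,v}$ omits $0,1,\infty$. By
Montel's theorem, a subsequence of $(G_m)$ converges in the spherical
metric, locally uniformly. The limit $G$ is meromorphic or identically
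$\infty$, and $G(a)=\infty$.

Apply Lemma \ref{lift} to $\ell_m$ and the three chosen delays, all of
which are at least $\tau$. Multiplication by $e^{-\sigma\tau_*}$ is a
M\"obius map that fixes $0$, so the estimate carries over to $G_m$. Let
$\rho$ be the hyperbolic distance in the complement of the cube roots
of unity. Since this distance is complete, we get in the limit
$$\tanh\frac{\rho(0,G(\sigma))}2\leq2e^{-\tau\Re\sigma}$$
whenever the right side is less than $1$. Therefore $G(\sigma)\to0$ as
$\Re\sigma\to\infty$.

So $G$ is not constant, and it takes a value $v$ with $|v|=1$ somewhere
on the ray $a+[0,\infty)$. By Hurwitz's theorem, $G_m-t_{m,v}$ has a
zero in $\C_0$ for large $m$. This is a contradiction.
\end{proof}

\section{Controllers that tolerate several delays}

We now show that the number two in Theorem \ref{upper}(a) is attained,
and that the finite number in Theorem \ref{finite} can be arbitrarily
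large. All controllers in this section are complex-linear. We use the
factors $M_0,N_0$ from Lemma \ref{coprime}.

\begin{lemma}\label{crit}
Let $V,W\in H^\infty$ and $\tau\geq0$. If $U=M_0W+e^{-s\tau}N_0V$ is
invertible in $H^\infty$, then $K_1=-V/W$, $K_2=0$ is a time-invariant
controller that tolerates $\tau$.
\end{lemma}

\begin{proof}
Since $N_0\to0$ as $\Re s\to\infty$, $|W|$ is bounded below on some
right half-plane, and so $K_1$ is bounded there. The three matrices in
Definition \ref{tol} are diagonal. Their upper left entries are
$M_0W/U$, $N_0W/U$ and $-M_0V/U$, and the other diagonal entries are
obtained by applying $\sharp$.
\end{proof}

The next proposition is the standard reduction of simultaneous
stabilization of two plants \cite{ViVi}, combined with Treil's theorem
as in \cite{Quad}.

\begin{proposition}\label{two}
For any $\tau_1,\tau_2\geq0$, some time-invariant controller tolerates
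both $\tau_1$ and $\tau_2$.
\end{proposition}

\begin{proof}
Put $N_j=e^{-s\tau_j}N_0$ for $j=1,2$. By Lemma \ref{coprime} and the
corona theorem, $M_0Y+N_1X=1$ for some $X,Y\in H^\infty$. Define
$$\begin{bmatrix}F\\G\end{bmatrix}=
\begin{bmatrix}Y&X\\-N_1&M_0\end{bmatrix}
\begin{bmatrix}M_0\\N_2\end{bmatrix}.$$
The matrix has determinant $1$, so $\inf(|F|+|G|)>0$. Choose
$Z\in H^\infty$ such that $F+ZG$ is invertible, and put $V=X+M_0Z$ and
$W=Y-N_1Z$. Then $M_0W+N_1V=1$ and $M_0W+N_2V=F+ZG$. Lemma \ref{crit}
completes the proof.
\end{proof}

To handle more delays, we give each high resonance its own design,
adapted to the phases that the delays have at that frequency. Let
$\mathcal D=\{w\in\C\mid|w-\frac12|\leq\frac12\}$.

\begin{lemma}\label{poly}
For each $J\in\mathbb N$ there are $\eta\in(0,1)$, a compact
neighborhood $\mathcal D'$ of $\mathcal D$, and a finite set
$\mathcal F$ of polynomials $\psi$ with $\psi(0)=0$ and $\psi(1)=1$,
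such that the following holds. For any $\zeta_1,\dots,\zeta_J$ of
modulus $1$, some $\psi\in\mathcal F$ satisfies
$$|1+(\zeta_j-1)\psi(w)|\geq\eta\qquad
\text{for all }w\in\mathcal D',\ 1\leq j\leq J .$$
\end{lemma}

\begin{proof}
Fix $\zeta_1,\dots,\zeta_J$. The points $1/(1-\zeta_j)$ with
$\zeta_j\neq1$ lie on the line $\Re w=1/2$. So there is a bounded
simply connected domain that contains $0$ and $1$ and none of these
points. Take a conformal map $\phi$ from the unit disc onto this domain
with $\phi(-r_0)=0$ and $\phi(r_0)=1$, for some $r_0\in(0,1)$.

The function $\psi(w)=\phi(r_0(2w-1))$ is analytic near $\mathcal D$,
and $1+(\zeta_j-1)\psi$ has no zero in $\mathcal D$. The same is true
for a polynomial that is close enough to $\psi$ on $\mathcal D$ and has
the same values at $0$ and $1$. For this polynomial, a positive lower
bound persists on a neighborhood of $\mathcal D$ and for all nearby
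$J$-tuples. The lemma follows from the compactness of the torus.
\end{proof}

\begin{theorem}\label{many}
For every $J\in\mathbb N$ there is $\varepsilon_J>0$ such that any $J$
delays in $[0,\varepsilon_J]$ are tolerated by one complex-linear
time-invariant controller.
\end{theorem}

\begin{proof}
Take $\eta,\mathcal D',\mathcal F$ from Lemma \ref{poly}. All constants
below depend only on $J$ and the plant.

{\em Step 1: a nominal design.} Choose $b$ so large that
$(1+a/b)\mathcal D$ lies in the interior of $\mathcal D'$. This set
contains $(a+b)/(\sigma+b)$ for all $\sigma\in\C_0$. Choose
$X,Y\in H^\infty$ with $N_0X+M_0Y=1$, and put
$$e_0=M_0+c_bN_0-1,\qquad T_0=N_0(c_b-e_0X).$$
Then $1-T_0=M_0(1-e_0Y)$. By \eqref{fact},
\begin{equation}\label{T0}
T_0(s)=\frac{a+b}{\sigma(s)+b}+o(1)\qquad\text{as }|s|\to\infty,\
s\in\C_0 .
\end{equation}
Let $C_1$ be such that $|\psi(w)-w|\leq C_1|w|$ for all
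$\psi\in\mathcal F$ and $|w|\leq\|T_0\|_\infty$. By \eqref{T0}, there
is $R>0$ such that
\begin{equation}\label{far}
(1+2C_1)|T_0(s)|\leq1/4\qquad\text{if }s\in\C_0,\ d(s)>R .
\end{equation}

{\em Step 2: correction at the high resonances.} Let
$\tau_1,\dots,\tau_J$ be the delays. For each $n$, choose
$\psi_n\in\mathcal F$ according to Lemma \ref{poly} for the phases
$\zeta_j=e^{-i\pi^2n^2\tau_j}$. With parameters $\omega>0$ and
$n_0\in\mathbb N$, define
$$T=T_0+\sum_{n\geq n_0}\beta_n\,\big(\psi_n(T_0)-T_0\big),\qquad
\beta_n(s)=\frac\omega{s-i\pi^2n^2+\omega}.$$
On $\C_0$ we have $|\beta_n|\leq1$. If $n\neq m=n(s)$, then
$|s-i\pi^2n^2|\geq\frac12\pi^2|n^2-m^2|\geq n|n-m|$. So the
Cauchy--Schwarz inequality gives
\begin{equation}\label{tail}
\sum_{n\geq n_0,\ n\neq n(s)}|\beta_n(s)|\leq C\omega\,n_0^{-1/2}
\qquad\text{for all }s\in\C_0 ,
\end{equation}
with an absolute constant $C$. Moreover,
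$|\beta_{n(s)}(s)-1|\leq R/\omega$ if $d(s)\leq R$.

We choose first $\omega$ and then $n_0$ so large that the sum in
\eqref{tail} is at most $1$ and, using also \eqref{T0},
\begin{equation}\label{near}
T_0(s)\in\mathcal D',\quad |T(s)-\psi_{n(s)}(T_0(s))|\leq\eta/8
\quad\text{if }d(s)\leq R,\ n(s)\geq n_0 .
\end{equation}
Then $|T|\leq(1+2C_1)|T_0|\leq C_2$ on $\C_0$, for a constant
$C_2\geq1$.

Each polynomial $\psi_n(w)-w$ is divisible by $w(1-w)$. Therefore
$T=T_0+T_0(1-T_0)Z$ with $Z\in H^\infty$. It follows that $T=N_0V$ and
$1-T=(1-T_0)(1-T_0Z)=M_0W$, with $V,W\in H^\infty$.

{\em Step 3: stability.} By Lemma \ref{crit}, it suffices to bound
$$U_j=M_0W+e^{-s\tau_j}N_0V=1+(e^{-s\tau_j}-1)T$$
from below on $\C_0$. Put $R'=R+\pi^2n_0^2$ and
$\varepsilon_J=\eta/(4C_2R')$, and let $\tau_j\leq\varepsilon_J$. There
are three cases.

If $d(s)>R$, then $|T(s)|\leq1/4$ by \eqref{far}, so
$|U_j(s)|\geq1/2$.

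If $d(s)\leq R$ and $n(s)<n_0$, then $|s|\leq R'$, so
$|U_j(s)|\geq1-C_2R'\tau_j\geq3/4$.

If $d(s)\leq R$ and $n=n(s)\geq n_0$, then $e^{-s\tau_j}$ differs from
$e^{-i\pi^2n^2\tau_j}$ by at most $R\tau_j$. Lemma \ref{poly} and
\eqref{near} give
$|U_j(s)|\geq\eta-\eta/4-C_2R\tau_j\geq\eta/2$.
\end{proof}

Combining Theorem \ref{upper}, Proposition \ref{two} and Theorem
\ref{many}, we obtain statement (ii) of Sect.~1.

\begin{corollary}\label{summary}
The function $\nu$ is finite on $(0,\infty)$. It equals $2$ on
$[\tau^*,\infty)$, and $\nu(\tau)\to\infty$ as $\tau\to0$.
\end{corollary}

\begin{remark}
When $y=y_m$, these controllers can be given an internal model. Suppose,
as in \cite{ZhWe}, that the exosystem is diagonalizable with imaginary
eigenvalues, and suppose that $N$ vanishes at none of them. Let
$W_0(s)=\prod_\lambda(s-\lambda)/(s+1)$, where $\lambda$ runs over the
distinct eigenvalues. The pair $(M_0W_0,N_0)$ satisfies \eqref{fact}
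and the last two assertions of Lemma \ref{coprime}. Using it in the
proofs above, we obtain controllers $-V/(W_0W)$ that tolerate the given
delays, with sensitivity in $M_0W_0H^\infty$.

The transfer functions from $d_1$ and $d_2$ to $y_m$ are
$iM^{-1}\int_0^1\varphi g\dd x$ and $-M^{-1}$. By Lemma \ref{asym},
they become bounded on $\C_0$ after multiplication by $M_0$. So if the
controller is driven by $y_m-r$, and the plant and the controller start
from rest, then $y_m-r\in L^2[0,\infty)$ for each of the given delays.
\end{remark}

\section{Time-varying controllers}

For finite-dimensional plants, time variation removes the limitation on
the delay margin \cite{MiDa}. We show that for \eqref{plant} no
complex-linear time-varying controller can handle even a set of delays
of positive measure. As before, $d_1=d_2=r=0$.

Let $\mathcal Y_t=C([0,t];\HH)\times L^2[0,t]$ be the space of pairs
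$(z,y_m)$ on $[0,t]$. A {\em complex-linear time-varying controller} is
a family of bounded complex-linear operators
$\mathcal K_t:\mathcal Y_t\to L^2[0,t]$, $t>0$, which is causal. This
means that for $t'<t$, the restriction of $\mathcal K_tY$ to $[0,t']$
equals $\mathcal K_{t'}$ applied to the restriction of $Y$. The input
on $[0,t]$ is $u=\mathcal K_t(z,y_m)$. The controller may use the whole
state, and $\|\mathcal K_t\|$ may grow arbitrarily fast with $t$.

Fix $t>0$ and write $\mathcal K=\mathcal K_t$. Let
$\Psi:\HH\to\mathcal Y_t$ be the free response of the plant, and let
$\Phi:L^2[0,t]\to\mathcal Y_t$ be its response from rest without delay.
Both are bounded \cite[Proposition 3.5]{ZhWe}. We extend functions on
$[0,t]$ by zero. On $L^2(\R)$, let $D_\tau$ be the delay by $\tau$, let
$\Gamma$ be the restriction to $[0,t]$, and let $\Pi_+$ and $\Pi_-$ be
the projections onto the positive and negative frequencies.

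The closed-loop equation is $Y=\Psi z_0+\Phi\Gamma D_\tau\mathcal KY$.
By causality, $(\Phi\Gamma D_\tau\mathcal K)^j=0$ when $j\tau\geq t$.
So for $\tau>0$ there is a unique solution, given by
\begin{equation}\label{neumann}
Y=\sum_{j=0}^{L}(\Phi\Gamma D_\tau\mathcal K)^j\Psi z_0
\qquad\text{for any }L\geq t/\tau .
\end{equation}

The plant has no resonances at large negative frequencies, and this has
the following consequence.

\begin{lemma}\label{compact}
The operator $\Phi\Gamma\Pi_-:L^2(\R)\to\mathcal Y_t$ is compact.
\end{lemma}

\begin{proof}
For large negative $\omega$, put
$p_\omega=\varphi(\cdot,i\omega)/M(i\omega)$. At $s=i\omega$ we have
$d(s)=|\omega|$ and $\kappa=|\omega|^{1/2}$. Lemma \ref{asym} gives
$\|p_\omega\|_{\HH}=O(|\omega|^{-3/4})$ and
$P(i\omega)=O(|\omega|^{-1/2})$. The response to the input
$e^{i\omega\cdot}$ is
$$\Phi(e^{i\omega\cdot})=\big(e^{i\omega\cdot}p_\omega,\
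P(i\omega)e^{i\omega\cdot}\big)-\Psi p_\omega .$$
Let $v\in L^2(\R)$ have its Fourier transform supported in a compact
subset of $(-\infty,-\Omega]$, with $\Omega$ large. We integrate the
last formula against this transform. We estimate the terms containing
$p_\omega$ by the Cauchy--Schwarz inequality, and the remaining term by
Plancherel's theorem. This gives
$\|\Phi\Gamma v\|\leq C\Omega^{-1/4}\|v\|$. By density, the same holds
for all $v$ with frequencies in $(-\infty,-\Omega]$.

The projection onto the frequencies in $[-\Omega,0]$, followed by
$\Gamma$, is a Hilbert--Schmidt operator. So $\Phi\Gamma\Pi_-$ is a
norm limit of compact operators.
\end{proof}

\begin{theorem}\label{tv}
Fix a complex-linear time-varying controller. For almost every
$\tau>0$, the closed-loop solutions satisfy
$$\sup_{\|z_0\|\leq1}\|z(\cdot,t)\|\geq e^{\gamma t}\qquad
\text{for all }t\geq0 .$$
For each such $\tau$ and each $\gamma'<\gamma$, there is $z_0\in\HH$
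for which $e^{-\gamma't}\|z(\cdot,t)\|$ is unbounded.
\end{theorem}

\begin{proof}
By Lemma \ref{asym}, the eigenfunctions
$\varphi_n=\varphi(\cdot,\mu_n)$ satisfy
$\varphi_n(x)=\cos n\pi x+o(1)$, uniformly in $x$. Put
$$e_n=\frac{\varphi_n}{\|\varphi_n\|},\qquad
\lambda_n(z)=\frac{\int_0^1z\varphi_n\dd x}{\int_0^1e_n\varphi_n\dd x}.$$
Then $e_n\to0$ weakly, $\lambda_n(e_n)=1$ and $\|\lambda_n\|\to1$.

Let $(z,u)$ be the closed-loop solution with $z_0=e_n$. Testing
\eqref{plant} against $\varphi_n$, we get
\begin{equation}\label{mode}
f_n(\tau,t):=e^{-\mu_nt}\lambda_n(z(\cdot,t))
=1+b_n\int_0^te^{-\mu_n\xi}u(\xi-\tau)\dd\xi ,
\end{equation}
where the sequence $b_n=-i\varphi_n(1)/\int_0^1e_n\varphi_n\dd x$ is
bounded.

Fix $t>0$ and a compact interval $I\subset(0,\infty)$, and choose $L$
so that \eqref{neumann} holds for all $\tau\in I$. The functions
$f_n(\cdot,t)$ are continuous and uniformly bounded on $I$. We claim
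that
\begin{equation}\label{weak}
f_n(\cdot,t)\to1\quad\text{weak-$*$ in }L^\infty(I).
\end{equation}

For $\Im\zeta\leq0$, let $D_\zeta^+$ be the Fourier multiplier that
equals $e^{-i\omega\zeta}$ for $\omega>0$ and $0$ for $\omega<0$. These
operators are contractions. They depend on $\zeta$ strongly
continuously in the closed half-plane, and analytically in its
interior. Define
$$Y_n(\zeta)=\sum_{j=0}^L(\Phi\Gamma D_\zeta^+\mathcal K)^j\Psi e_n,
\qquad F_n(\zeta)=e^{-\mu_nt}\lambda_n(z_{n,\zeta}),$$
where $z_{n,\zeta}$ is the value at time $t$ of the first component of
$Y_n(\zeta)$. The functions $F_n$ are uniformly bounded and continuous
on $\Im\zeta\leq0$. They are analytic in the interior, because
$\mathcal K$ is complex-linear.

For $\Im\zeta<0$, the operator $\Gamma D_\zeta^+$ is Hilbert--Schmidt.
Since $e_n\to0$ weakly, all the terms of $Y_n(\zeta)$ with $j\geq1$
tend to zero in norm. The term with $j=0$ contributes exactly $1$ to
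$F_n(\zeta)$. So $F_n(\zeta)\to1$ at each interior point. Each $F_n$ is
the Poisson integral of its boundary values, and the Poisson kernels
span a dense subspace of $L^1(\R)$. Hence $F_n\to1$ weak-$*$ in
$L^\infty(\R)$.

For real $\tau$, the operator
$\Phi\Gamma(D_\tau-D_\tau^+)=\Phi\Gamma\Pi_-D_\tau$ is compact, by
Lemma \ref{compact}. Comparing $Y_n(\tau)$ with \eqref{neumann}, we get
$f_n(\tau,t)-F_n(\tau)\to0$ for each $\tau\in I$. Dominated convergence
now proves \eqref{weak}.

By \eqref{weak} and Fatou's lemma, every measurable set $E\subset I$
satisfies
$$|E|\leq\limsup_n\int_E|f_n(\tau,t)|\dd\tau
\leq\int_E\limsup_n|f_n(\tau,t)|\dd\tau .$$
Therefore, for almost every $\tau>0$,
\begin{equation}\label{ls}
\limsup_n|f_n(\tau,t)|\geq1
\end{equation}
holds for all rational $t>0$. For fixed $\tau$, the inputs in
\eqref{mode} are bounded in $L^2$ on bounded intervals, uniformly in
$n$. So the functions $f_n(\tau,\cdot)$ are equicontinuous on such
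intervals, and \eqref{ls} extends to all $t\geq0$.

Finally, $\|z(\cdot,t)\|\geq
e^{t\Re\mu_n}|f_n(\tau,t)|/\|\lambda_n\|$, where $\Re\mu_n\to\gamma$
and $\|\lambda_n\|\to1$. This proves the inequality in the theorem. The
last assertion follows from the uniform boundedness principle.
\end{proof}

\begin{remark}
We have not determined the rate at which $\nu(\tau)$ grows as
$\tau\to0$, nor which null sets of delays a complex-linear time-varying
controller can handle. Theorem \ref{tv} makes no claim about
time-varying controllers that are only real-linear, or about nonlinear
controllers. For these the functions $F_n$ need not be analytic.
\end{remark}

\end{document}
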